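# Multilevel triply stochastic gradients reach the global optimum of nonlinear similar unlabeled classification in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** Similar unlabeled (SU) classification learns from unlabeled points and from pairs known to share a label. With a kernel model and a risk correction, its training objective is non-convex and non-smooth. The triply stochastic gradient method of Shi et al. (2021) has a stated bound of $O(1/\sqrt T)$ on the squared gradient norm after $T$ iterations, which take $O(T^2)$ operations. We strengthen the type of guarantee, the rate and the cost. For the squared, logistic and sigmoid losses and a fixed regularization parameter, our method uses $T$ operations in total, comes within $\tilde O(1/\sqrt T)$ of the *global* minimum, and has squared stationarity residual $\tilde O(1/T)$. The bounds hold for every training set and allow non-smooth corrections. Both rates are optimal up to logarithmic factors. For the squared loss, the cost is also polynomial in the inverse regularization parameter, which is impossible for general analytic losses unless $\mathsf{NP}=\mathsf{RP}$.

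**Keywords** SU classification · Kernel method · Global optimization · Multilevel Monte Carlo

## 1 Introduction

Class labels can be expensive or too sensitive to collect, even when it is easy to learn that two examples belong together. Bao et al. (2018) showed that such pairs, combined with unlabeled data, give an unbiased estimate of the classification risk. A flexible model can overfit by driving this estimate below zero. Lu et al. (2020) counter this by passing the two partial risks through a correction function, such as the absolute value. The corrected objective is non-convex even when the loss is convex.

Shi et al. (2021) proposed TSGSU to minimize this objective over a reproducing kernel Hilbert space (RKHS). Each iteration draws a similar point, an unlabeled point and a random feature. Their main theorem states that the mean squared gradient norm is $O(1/\sqrt T)$ after $T$ iterations. This leaves three difficulties. First, a stationary point may be far from optimal. Second, every iteration revisits all earlier features, so gradient norm $\varepsilon$ costs $O(\varepsilon^{-8})$ operations. Third, the theorem assumes a Lipschitz gradient, whereas the corrections in use have a kink at zero. Table 1 compares the available guarantees with ours.

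**Table 1** Resources for accuracy $\varepsilon$, with the other parameters fixed

| Method | Setting | Guarantee | Points drawn | Operations |
|---|---|---|---|---|
| Dai et al. (2014) | Convex only | Global | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-4})$ |
| Shi et al. (2021), as stated | Smooth objective | Stationary | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-8})$ |
| Zhang and Xiao (2019) | Smooth composition | Stationary | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-3})$ gradient evaluations |
| Zhang et al. (2015) | Lipschitz loss on a ball, no correction | Global | $e^{\tilde O(\varepsilon^{-2})}$ | $e^{\tilde O(\varepsilon^{-2})}$ |
| Theorem 1(a) | Smooth loss, Lipschitz correction | Global and stationary | $\tilde O(\varepsilon^{-2})$ | $\mathrm{poly}(1/\varepsilon)$ |
| Theorem 1(b, c) | Analytic loss, convex or smooth correction | Global and stationary | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2})$ |

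Our approach starts from the fact that a bounded kernel has few large eigenvalues. With regularization parameter $\lambda$, all stationary points therefore lie in a family with $O(1+1/\lambda)$ parameters. A multilevel triply stochastic iteration computes any member of this family in nearly linear time. For analytic losses, polylogarithmically many members determine the objective on the whole family, which can then be searched globally.

**Contributions**

1. We compute an $\varepsilon$-optimal and $\varepsilon$-stationary point of the corrected SU objective in $\tilde O(\varepsilon^{-2})$ operations (Theorem 1). For the squared loss with the absolute value correction, which Shi et al. use in their experiments, all constants are polynomial.
2. For any smooth Lipschitz loss and smooth correction, we obtain the stationarity rate $O(1/T)$ with polynomial constants. This uses the same order of samples and memory as $T$ iterations of TSGSU, and the same time up to logarithms (Theorem 2).
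3. We show that the exponent of $\varepsilon$ is optimal, and that a superpolynomial dependence on $1/\lambda$ is needed for general analytic losses unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3).

Section 2 reviews related works and Sect. 3 fixes the setting. Section 4 presents the method, Sect. 5 its guarantees and Sect. 6 the lower bounds. The proofs are in Sect. 7, and Sect. 8 concludes.

## 2 Related works

This section discusses the closest results and the origins of our tools.

### 2.1 Stochastic kernel methods

Dai et al. (2014) combined random features (Rahimi and Recht 2008) with stochastic functional gradients. They obtained squared error $O(1/T)$ in $O(T^2)$ time for convex losses. Xie et al. (2015) proved a global $\tilde O(1/T)$ rate for kernel principal component analysis. Geng et al. (2019) and Shi et al. (2021) studied stationary points of non-convex classification objectives. We take the rate stated by Shi et al. as a benchmark but do not use its proof, in which the final division by $\bar\eta T$ appears to leave a random-feature term of constant order.

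Noisy evaluations of kernel predictors were used by Cesa-Bianchi et al. (2011) and Clarkson et al. (2012). The estimator in Sect. 3.3 is the known randomized form of multilevel Monte Carlo (Giles 2008; Blanchet and Glynn 2015; Hu et al. 2021). We apply it to a kernel expansion whose coefficients are themselves earlier outputs of the estimator.

### 2.2 Non-convex optimization

Variance reduction finds $\varepsilon$-stationary points with $O(\varepsilon^{-3})$ stochastic gradients (Fang et al. 2018), also for smooth compositions (Zhang and Xiao 2019). This is optimal for general black-box objectives (Arjevani et al. 2023), so any improvement must use the kernel structure. Foster et al. (2018) proved dimension-free uniform convergence of gradients for linear models. Their argument gives the sample bound in Theorem 2, where our contribution is the running time.

For global minimization of Lipschitz losses over a ball, Zhang et al. (2015) need time exponential in $\varepsilon^{-2}$. Hayashi and Yoshida (2016) and Levi and Yoshida (2018) estimate minima of quadratic functions from sampled entries.

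Searching over a few dominant directions is an established idea (Vavasis 1992; Frieze and Kannan 1996). The closest use we know is by Koehler et al. (2022), who combine a grid over outlying eigendirections with stochastic methods to sample Ising models. Our elimination of the remaining directions is a Lyapunov–Schmidt reduction. The final search uses the decision procedures of Renegar (1992) and Grigoriev and Pasechnik (2005). We know of no earlier global guarantee at cost $\tilde O(\varepsilon^{-2})$ for this class of objectives.

## 3 Preliminaries

We recall the SU objective, define stationarity and cost, and describe the multilevel estimator.

### 3.1 Similar unlabeled learning

Let $\pi_+>1/2$ and $\pi_-=1-\pi_+$ be the class priors. Put $a=(\pi_+^2+\pi_-^2)/(2\pi_+-1)$ and $a_\pm=\pi_\pm/(2\pi_+-1)$. Write $\mathbb E_S$ for the average over the points in the similar pairs, and $\mathbb E_U$ for the average over the unlabeled points. For a loss $l$, the partial risks are

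$$R_1(h)=a\,\mathbb E_S\,l(h(x),1)-a_-\mathbb E_U\,l(h(x),1),\qquad R_2(h)=a_+\mathbb E_U\,l(h(x),-1)-a\,\mathbb E_S\,l(h(x),-1).$$

Let $\mathcal H$ be the RKHS of a kernel $k$, and let $\delta$ be the correction function. With $R=(R_1,R_2)$, the objective (9) of Shi et al. is

$$J(h)=\frac\lambda2\|h\|_{\mathcal H}^2+\Delta(R(h)),\qquad \Delta(u)=\delta(u_1)+\delta(u_2). \tag{1}$$

We write $J^*=\inf_{\mathcal H}J$. The two training sets are arbitrary finite multisets.

Tag each training point with the set it comes from; the kernel ignores the tag. Let $\mu$ be the distribution that picks one of the two sets by a fair coin and then a uniform point of it. Define

$$\ell_x(t)=\begin{cases}2a\,\big(l(t,1),\,-l(t,-1)\big)&\text{if $x$ is a similar point},\\ 2\big(-a_-l(t,1),\;a_+l(t,-1)\big)&\text{if $x$ is unlabeled}.\end{cases}$$

Then $R(h)=\int\ell_x(h(x))\,d\mu$. For $s\in\mathbb R^2$, put $g_s(x,t)=-\lambda^{-1}s\cdot\ell_x'(t)$, so that

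$$\lambda h+s\cdot\nabla R(h)=\lambda\Big(h-\int g_s(x,h(x))\,k(x,\cdot)\,d\mu\Big). \tag{2}$$

Euclidean norms are written $|\cdot|$.

### 3.2 Stationarity and cost

A non-negative correction with $\delta(t)=t$ for $t\ge0$ is never differentiable at zero. We therefore use the residual

$$\mathcal G(h)=\inf\big\{\|\lambda h+s\cdot\nabla R(h)\|_{\mathcal H}+|R(h)-u|\;:\;u\in\mathbb R^2,\ s_i\in\partial\delta(u_i)\big\},$$

where $\partial$ is the Clarke subdifferential. For the absolute value, ReLU and leaky ReLU corrections, $\mathcal G(h)=\|\nabla J(h)\|_{\mathcal H}$ whenever both $|R_i(h)|$ exceed $\mathcal G(h)$.

Each of the following counts as one operation: drawing a training point, a random index or a feature; evaluating a feature, the loss, the correction or their derivatives; and an arithmetic operation or comparison on reals. Diagonalizing a symmetric $m\times m$ matrix counts as $O(m^3)$ operations. Finite nets of the graph of $\partial\delta$ are regarded as part of the description of $\delta$. For the three corrections just named, this graph consists of three straight pieces.

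### 3.3 Multilevel estimator

Let $g:\mathbb R\to\mathbb R^d$ be $K$-Lipschitz with $K\geq1$. We wish to estimate $g(\mathbb EY)$ from independent copies of a random variable $Y$.

Given $T\ge2$, put $Q=\lceil\log_2T\rceil$ and $b=\lceil64K^2Q\rceil$. Draw a level $I$ with $\Pr(I=j)=2^{-j}$ for $1\le j\le Q$ and $\Pr(I=0)=2^{-Q}$. Draw $b2^I$ copies of $Y$, and let $\bar Y_j$ be the mean of the first $b2^j$. The estimator is

$$\mathrm{ML}(g,Y)=g(\bar Y_0)+\mathbf 1_{\{I\ge1\}}\,2^I\big(g(\bar Y_I)-g(\bar Y_{I-1})\big).$$

Every call uses fresh randomness.

## 4 Multilevel triply stochastic gradient method for similar-unlabeled learning

In this section we construct the algorithms. The features satisfy $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ and $|\phi_\omega|\le1$. The constants $L$ and $M$ describe the loss and the correction, as specified in Sect. 5. Fix an accuracy $\eta\in(0,1/3)$ and set

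$$\beta=\max\{1,2ML/\lambda\},\quad r=\lceil12\beta\rceil,\quad\rho=3\beta^2,\quad B=5\beta\rho\sqrt r,\quad G=\beta(1+B).$$

### 4.1 Reduction to finitely many parameters

Let $m=\big\lceil(12\beta)^2\big(1+\sqrt{2\ln(2/\eta^2)}\big)^2\big\rceil$. Draw $m$ features and put $\Phi(x)=m^{-1/2}(\phi_{\omega_j}(x))_{j\le m}$. Draw $m$ points from $\mu$, and let $\hat\Sigma$ be the average of $\Phi(x)\Phi(x)^\top$ over them. Let the columns of $U$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma$. Define

$$\psi(x)=U^\top\Phi(x),\qquad e(x,x')=k(x,x')-\psi(x)\cdot\psi(x'),\qquad \mathcal Eq(x)=\int e(x,x')q(x')\,d\mu(x').$$

Note that $|\psi|\le1$ and $|e|\le2$. We call $\psi$ *good* if the operator norm of $\mathcal E$ on $L^2(\mu)$ is at most $1/(4\beta)$.

For $\theta=(v,s)$ in the box $\Theta=[-\rho,\rho]^r\times[-M,M]^2$, consider the equation

$$q(x)=g_s\big(x,\;v\cdot\psi(x)+\mathcal Eq(x)\big),\qquad q\in L^2(\mu). \tag{3}$$

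For good $\psi$ it has a unique solution $q_\theta$ (Lemma 2). Put

$$f_\theta=v\cdot\psi+\mathcal Eq_\theta,\qquad h_\theta=\int q_\theta(x)k(x,\cdot)\,d\mu.$$

The *profile* of the problem is the map $F=(N,A,W)$ given by

$$N(\theta)=\frac\lambda2\|h_\theta\|_{\mathcal H}^2,\qquad A(\theta)=R(h_\theta),\qquad W(\theta)=v-\int q_\theta\psi\,d\mu .$$

Thus $J(h_\theta)=N(\theta)+\Delta(A(\theta))$. The vector $v$ is a guess for the dominant part of a stationary point, $s$ is a guess for the slopes of the correction, and $W$ measures whether $v$ is self-consistent.

### 4.2 Updating rules

Let $[t]_B$ denote $t$ clipped to $[-B,B]$, and put $\bar g_s(x,t)=g_s(x,[t]_B)$. To solve (3), we keep points $x_i$ and coefficients $\gamma_i$. They represent the functions

$$f_0=v\cdot\psi,\qquad f_t=v\cdot\psi+\frac1t\sum_{i\le t}\gamma_i\,e(x_i,\cdot).$$

The sum is never evaluated in full. At a new point $x_t$ we use the random variable

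$$Y_t=v\cdot\psi(x_t)+\gamma_i\big(\phi_\omega(x_i)\phi_\omega(x_t)-\psi(x_i)\cdot\psi(x_t)\big), \tag{4}$$

where $i$ is uniform on $\{1,\dots,t-1\}$ and $\omega$ is fresh. For $t=1$ the second term is omitted. The mean of $Y_t$ over $(i,\omega)$ is $f_{t-1}(x_t)$.

### 4.3 Algorithms

**Algorithm 1** $\mathrm{Solve}(\theta,T)$

1. For $t=1,\dots,T$, draw $x_t\sim\mu$ and set $\gamma_t=\mathrm{ML}(\bar g_s(x_t,\cdot),Y_t)$.
2. Draw fresh features $\omega_1,\dots,\omega_T$ and return
$$h=\frac1T\sum_t\gamma_tk(x_t,\cdot),\qquad f=\frac1T\sum_t\gamma_t\phi_{\omega_t}(x_t)\phi_{\omega_t}(\cdot).$$

As in TSGSU, $h$ lies in $\mathcal H$ and $f$ is its random-feature version. The main algorithm uses a tolerance $\tau$, a multiple of $\eta$ fixed in Sect. 7.4.

**Algorithm 2** Global method

1. Construct $\psi$ as in Sect. 4.1.
2. Run Algorithm 1 at a set of nodes and interpolate, obtaining an approximation $\tilde F=(\tilde N,\tilde A,\tilde W)$ of the profile. The nodes are given in Sect. 7.5.
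3. Let $\mathcal N$ be an $\eta$-net contained in $\{(t,\varsigma):|t|\le L(1+B)^2,\ \varsigma\in\partial\delta(t)\}$. For $(u_1,s_1),(u_2,s_2)\in\mathcal N$ and $y\in\mathbb R$, consider the following system in $v$:
$$|v|^2\le\rho^2,\quad|\tilde W(v,s)|^2\le\tau^2,\quad|\tilde A_i(v,s)-u_i|\le\tau\ \ (i=1,2),\quad\tilde N(v,s)+\Delta(u)\le y. \tag{5}$$
4. By bisection, find the least $y\in\eta\mathbb Z\cap[-2M,2ML+2]$ for which one of these systems is feasible. For that system, find $\hat v\in[-\rho,\rho]^r$ within distance $\eta$ of a solution, and put $\hat\theta=(\hat v,s)$. If no system is feasible, put $\hat\theta=0$.
5. Return $\mathrm{Solve}(\hat\theta,\lceil\eta^{-2}\rceil)$, run with fresh randomness.

When $\delta$ is smooth and only stationarity is wanted, the search can be replaced by descent.

**Algorithm 3** Local method

1. Draw $x_1,\dots,x_T\sim\mu$. Put $\gamma^1=0\in\mathbb R^T$ and $H=\lambda+2ML+2ML^2$.
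2. For $t=1,\dots,T$, let $h_t=\frac1T\sum_i\gamma_i^tk(x_i,\cdot)$. Let $Z_i$ be the random variable $\gamma_j^t\phi_\omega(x_j)\phi_\omega(x_i)$, with $j$ uniform and $\omega$ fresh. Compute
$$\hat u=\frac1T\sum_i\mathrm{ML}(\ell_{x_i},Z_i),\qquad s=\nabla\Delta(\hat u),$$
and then, for every $i$,
$$\hat g_i=\mathrm{ML}(g_s(x_i,\cdot),Z_i),\qquad\gamma_i^{t+1}=\Big(1-\frac\lambda H\Big)\gamma_i^t+\frac\lambda H\hat g_i .$$

## 5 Convergence analysis

We now state the guarantees. Assumptions 1–3 are in force throughout, with $L,M\ge1$. Assumption 4 is used only where it is named.

**Assumption 1** (Bounded features.) $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ and $|\phi_\omega(x)|\le1$.

**Assumption 2** (Smooth loss.) $|\ell_x(0)|\le L$, $|\ell_x'(0)|\le L$, and $\ell_x'$ is $L$-Lipschitz.

**Assumption 3** (Lipschitz correction.) $\delta$ is $M$-Lipschitz, $\delta(0)=0$ and $\delta\ge-M$.

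**Assumption 4** (Analytic loss and regular correction.) For some $\sigma\in(0,1]$, each $\ell_x$ extends holomorphically to the strip $|\mathrm{Im}\,t|<\sigma$, with $|\ell_x''|\le L$ there. The correction $\delta$ is convex or has an $M$-Lipschitz derivative.

Any other bound on the features reduces to Assumption 1 by rescaling $k$ and $\lambda$. Assumptions 2–4 hold for the squared, logistic and sigmoid losses with the absolute value, ReLU or non-negative leaky ReLU correction. We do not assume that $J$ is differentiable.

Let $\Lambda=2+\lambda+\lambda^{-1}+L+M$, with $\sigma^{-1}$ added when Assumption 4 is used. The letter $C$ denotes a quantity bounded by a fixed power of $\Lambda$, which may change from line to line. Exponents written $O(\cdot)$ hide absolute constants. No constant depends on the size or dimension of the data.

**Lemma 1** (Multilevel estimator) *If $Y$ has mean $y$ and variance at most $\nu^2$, then $\hat g=\mathrm{ML}(g,Y)$ satisfies*

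$$\mathbb E|\hat g-g(y)|^2\le\nu^2/16,\qquad|\mathbb E\hat g-g(y)|\le\nu/\sqrt T .$$

*It uses $O(K^2\log^2T)$ copies of $Y$ in expectation.*

**Lemma 2** (Reduction) *The map $\psi$ is good with probability at least $1-\eta^2$. If it is good, the following hold.*

*(i) Equation (3) has a unique solution for every $\theta\in\Theta$. Moreover $|f_\theta|\le B$ and $\|h_\theta\|_{\mathcal H}\le B$, and both $h_\theta$ and $F(\theta)$ are $C$-Lipschitz in $\theta$.*

*(ii) $\|\lambda h_\theta+s\cdot\nabla R(h_\theta)\|_{\mathcal H}\le\lambda\beta|W(\theta)|$.*

*(iii) There is $\theta^*=(v^*,s^*)\in\Theta$ with $J(h_{\theta^*})=J^*$, $|v^*|\le\rho$, $W(\theta^*)=0$ and $s_i^*\in\partial\delta(A_i(\theta^*))$ for $i=1,2$.*

**Lemma 3** (Error of Algorithm 1) *Fix $\psi$, $\theta\in\Theta$ and $T\ge1/\eta$. Algorithm 1 has expected cost at most $CT\log^2T$. It satisfies $\mathbb E\gamma_t^2\le4G^2$ for every $t$, and $\mathbb E|f(x)-h(x)|^2\le4G^2/T$ for every $x$. If $\psi$ is good, then*

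$$\mathbb E\|h-h_\theta\|_{\mathcal H}^2\le C/T .$$

*In that case, $T$ further training points and the same order of cost yield an estimate $\hat F$ with $\mathbb E|\hat F-F(\theta)|\le C/\sqrt T$.*

**Remark 1** Lemma 1 of Shi et al. bounds $\mathbb E|f(x)-h(x)|^2$ by a constant. Here this error tends to zero, and the cost of one iteration is polylogarithmic in $T$.

**Theorem 1** (Convergence to the global optimum) *Let $\varepsilon\in(0,1/3)$. With $\eta=\varepsilon/C$, Algorithm 2 returns expansions $h\in\mathcal H$ and $f$, each with at most $C\varepsilon^{-2}$ terms, such that*

$$\mathbb E[J(h)]-J^*\le\varepsilon,\qquad\mathbb E[\mathcal G(h)^2]\le\varepsilon^2,\qquad\sup_x\mathbb E|f(x)-h(x)|^2\le\varepsilon^2 .$$

*If $\delta'$ is $M$-Lipschitz, then also $\mathbb E\|\nabla J(h)\|_{\mathcal H}^2\le\varepsilon^2$. The algorithm can be implemented with the following resources.*

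*(a) In general, it draws at most $C\varepsilon^{-2}\log(1/\varepsilon)$ training points and has expected cost $(C/\varepsilon)^{O(\beta)}$.*

*(b) Under Assumption 4, its expected cost is at most $\varepsilon^{-2}\big(C\log(1/\varepsilon)\big)^{O(\beta)}$.*

*(c) Under Assumption 4 with the squared loss $l(t,y)=(ty-1)^2/4$, its expected cost is at most $C\varepsilon^{-2}\log^{O(1)}(1/\varepsilon)$.*

**Remark 2** In cases (b) and (c), a total budget of $T$ operations gives

$$\mathbb E[J(h)]-J^*=\tilde O(1/\sqrt T),\qquad\mathbb E[\mathcal G(h)^2]=\tilde O(1/T).$$

With the same budget, the stated bound for TSGSU on the squared gradient norm is $O(T^{-1/4})$, and there is no bound on $J-J^*$. The exponent of the logarithm depends on $\beta$ in case (b) and is absolute in case (c).

The next result needs no analyticity and has polynomial constants.

**Theorem 2** (Stationarity for general losses) *Suppose that $|\ell_x'|\le L$ everywhere and that $\delta'$ is $M$-Lipschitz. For $T\ge2$, Algorithm 3 draws $T$ training points, stores $O(T)$ points and coefficients, has expected cost at most $CT^2\log^2T$, and satisfies*

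$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla J(h_t)\|_{\mathcal H}^2\Big]\le\frac CT .$$

**Remark 3** This is the quantity that Theorem 1 of Shi et al. bounds by $O(1/\sqrt T)$. Smoothness of $\delta$ takes the place of their assumption that $\nabla J$ is Lipschitz.

## 6 Lower bounds

This section shows how far Theorem 1 could be improved.

**Theorem 3** *Let $\pi_+=2/3$ and $\delta=|\cdot|$.*

*(i) Take the squared loss, $\lambda=1$ and $k(x,x')=xx'$ on $[-1,1]$. Suppose an algorithm accesses the training sets by drawing uniform points. If it guarantees $\mathbb E[J(h)]-J^*\le\varepsilon$ on all training sets, then on some training set it draws $\Omega(\varepsilon^{-2})$ points in expectation as $\varepsilon\to0$. The same holds if it guarantees $\mathbb E[\mathcal G(h)^2]\le\varepsilon^2$.*

*(ii) Take $l(t,y)=1-\sin(yt)$, which satisfies Assumptions 2 and 4. From a graph with $n$ vertices and at least one edge, one can construct in polynomial time an SU instance with $\lambda=\varepsilon/(12(n+1))$ and the following property. Any random $h$ with $\mathbb E[J(h)]-J^*\le\varepsilon$ can be rounded to a cut whose expected fraction of cut edges is within $6\varepsilon$ of the maximum.*

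**Remark 4** In (ii), let $1/\varepsilon$ be twelve times the number of edges. The rounded cut is then maximum with probability at least $1/2$. Hence, in the Turing model, time polynomial in the input size, $1/\lambda$ and $1/\varepsilon$ would imply $\mathsf{NP}=\mathsf{RP}$. Likewise, a dependence $2^{o(1/\lambda)}$ for each fixed $\varepsilon$ would give a $2^{o(n)}$-time approximation scheme for Max-Cut. For fixed $\varepsilon$, Theorem 1 has dependence $2^{O(\lambda^{-1}\log(1/\lambda))}$.

## 7 Detailed proofs

For a random element $X$ of a Hilbert space, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. We use three consequences of the assumptions without further comment:

- $\|k(x,\cdot)\|_{\mathcal H}\le1$, and hence $|h(x)|\le\|h\|_{\mathcal H}$.
- For $|s|\le2M$, the function $g_s(x,\cdot)$ is $\beta$-Lipschitz and $|g_s(x,t)|\le\beta(1+|t|)$.
- Each $\nabla R_i$ is $L$-Lipschitz, $\|\nabla R_i(h)\|_{\mathcal H}\le L(1+\|h\|_{\mathcal H})$ and $|R_i(h)|\le L(1+\|h\|_{\mathcal H})^2$.

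### 7.1 Proof of Lemma 1

Averaging over $I$ gives a telescoping sum, so $\mathbb E\hat g=\mathbb Eg(\bar Y_Q)$. The bias is therefore at most $K\nu(b2^Q)^{-1/2}\le\nu/\sqrt T$.

Next, $\|g(\bar Y_0)-g(y)\|_*\le K\nu/\sqrt b$. Since $\mathbb E|\bar Y_j-\bar Y_{j-1}|^2\le\nu^2/(b2^j)$, the second term of $\hat g$ has second moment at most

$$\sum_{j=1}^Q2^{-j}\,4^j\,\frac{K^2\nu^2}{b2^j}=\frac{QK^2\nu^2}{b}.$$

Hence $\|\hat g-g(y)\|_*\le2K\nu\sqrt{Q/b}\le\nu/4$. The expected number of copies is at most $b(Q+1)$. ∎

### 7.2 Proof of Lemma 2

Consider the mean of $m$ i.i.d. Hilbert space vectors of norm at most one. Its expected distance from its expectation is at most $m^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\eta^2/2$ this distance is at most

$$\big(1+\sqrt{2\ln(2/\eta^2)}\big)/\sqrt m\le1/(12\beta).$$

Apply this first to $\phi_\omega\otimes\phi_\omega\in L^2(\mu\times\mu)$. It shows that the operator with kernel $k(x,x')-\Phi(x)\cdot\Phi(x')$ has norm at most $1/(12\beta)$. Apply it next, given the features, to $\Phi(x)\Phi(x)^\top$ in the Frobenius norm. It shows that $\|\Sigma-\hat\Sigma\|\le1/(12\beta)$, where $\Sigma=\int\Phi\Phi^\top d\mu$.

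Let $P=\mathrm{Id}-UU^\top$. Since $\operatorname{tr}\hat\Sigma\le1$, the operator with kernel $\Phi(x)^\top P\Phi(x')$ has norm

$$\|P\Sigma P\|\le\|\Sigma-\hat\Sigma\|+\frac1{r+1}\le\frac2{12\beta}.$$

The two kernels sum to $e$, so $\psi$ is good with probability at least $1-\eta^2$.

(i) For every real $v$ and every real $s$ with $|s|\le2M$, the right side of (3) is a contraction of $L^2(\mu)$ with factor $1/4$. This gives existence and uniqueness. For $\theta\in\Theta$,

$$\|q_\theta\|_{L^2}\le\beta(1+\rho\sqrt r)+\tfrac14\|q_\theta\|_{L^2},$$

so $\|q_\theta\|_{L^2}\le2\beta\rho\sqrt r$. Consequently $\|h_\theta\|_{\mathcal H}\le\|q_\theta\|_{L^2}\le B$ and $|f_\theta|\le\rho\sqrt r+2\|q_\theta\|_{L^2}\le B$. Subtracting two instances of (3) gives

$$\|q_\theta-q_{\theta'}\|_{L^2}\le\tfrac43\big(\beta|v-v'|+\lambda^{-1}L(1+B)|s-s'|\big).$$

The Lipschitz bounds for $h_\theta$ and $F$ follow.

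(ii) The definitions give $f_\theta-h_\theta=W(\theta)\cdot\psi$. By (2) and (3),

$$\lambda h_\theta+s\cdot\nabla R(h_\theta)=\lambda\int\big(g_s(x,f_\theta(x))-g_s(x,h_\theta(x))\big)k(x,\cdot)\,d\mu .$$

The norm of the right side is at most $\lambda\beta|W(\theta)|$.

(iii) We have $J(h)\ge\frac\lambda2\|h\|_{\mathcal H}^2-2M$ and $J(0)\le2ML$. Projecting onto the span of the finitely many functions $k(x,\cdot)$ at training points does not increase $J$. So a minimizer $h^*$ exists, and $\|h^*\|_{\mathcal H}^2\le8ML/\lambda\le4\beta$.

By Fermat's rule and the sum and chain rules (Clarke 1983, Sect. 2.3), there are $s_i^*\in\partial\delta(R_i(h^*))\subset[-M,M]$ with $\lambda h^*+s^*\cdot\nabla R(h^*)=0$. Put

$$q^*(x)=g_{s^*}(x,h^*(x)),\qquad v^*=\int q^*\psi\,d\mu .$$

Then $|v^*|\le\beta(1+2\sqrt\beta)\le\rho$. By (2), $h^*=\int q^*(x)k(x,\cdot)\,d\mu=v^*\cdot\psi+\mathcal Eq^*$. Thus $q^*$ solves (3) at $\theta^*=(v^*,s^*)$, which gives $h_{\theta^*}=h^*$ and $W(\theta^*)=0$. ∎

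### 7.3 Proof of Lemma 3

*Cost and moments.* Computing $\psi(x_t)$ costs $O(mr)\le C\log T$, and this value is stored. Each copy of $Y_t$ then costs $O(r)$. Lemma 1 gives the cost bound.

Let $S_t=\frac1t\sum_{i\le t}\gamma_i^2$ and $S_0=0$. Given the past and $x_t$, the variable (4) has variance at most $4S_{t-1}$. Since $|\bar g_s|\le G$, Lemma 1 gives

$$\|\gamma_t\|_*\le G+\tfrac12(\mathbb ES_{t-1})^{1/2}.$$

By induction, $\|\gamma_t\|_*\le2G$. Given all $x_t$ and $\gamma_t$, the terms of $f(x)$ are independent and $f(x)$ has mean $h(x)$. Hence $\mathbb E|f(x)-h(x)|^2\le\mathbb ES_T/T\le4G^2/T$.

*Convergence.* Now let $\psi$ be good. Let $q_t(x)$ be the conditional mean of $\gamma_t$ given the past and $x_t=x$. Put $d_t=\|q_t-q_\theta\|_*$, with the inner norm taken in $L^2(\mu)$.

Let $\chi$ be any fixed map into a Hilbert space with $\|\chi(x)\|\le1$. The vectors $\gamma_i\chi(x_i)-\int q_i\chi\,d\mu$ are martingale differences with second moments at most $4G^2$. Therefore

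$$\Big\|\frac1t\sum_{i\le t}\Big(\gamma_i\chi(x_i)-\int q_i\chi\,d\mu\Big)\Big\|_*\le\frac{2G}{\sqrt t}. \tag{6}$$

Take $\chi(x)=e(x,\cdot)/2\in L^2(\mu)$ and use $\|\mathcal E\|\le1/(4\beta)$. This yields

$$\|f_t-f_\theta\|_*\le\frac{4G}{\sqrt t}+\frac1{4\beta t}\sum_{i\le t}d_i .$$

Because $|f_\theta|\le B$, we have $q_\theta(x)=\bar g_s(x,f_\theta(x))$. Lemma 1 gives $|q_{t+1}(x)-\bar g_s(x,f_t(x))|\le2\sqrt{S_t/T}$. Hence, for $1\le t<T$,

$$d_{t+1}\le\frac{4G}{\sqrt T}+\beta\|f_t-f_\theta\|_*\le\frac{8\beta G}{\sqrt t}+\frac1{4t}\sum_{i\le t}d_i .$$

We claim that $d_t\le40\beta G/\sqrt t$. This holds for $t=1$ because $d_1\le2G$. If it holds up to $t$, then

$$d_{t+1}\le\frac{(8+20)\beta G}{\sqrt t}\le\frac{40\beta G}{\sqrt{t+1}},$$

since $28\sqrt2<40$. Combining the claim with (6), we obtain

$$\Big\|\frac1T\sum_{t\le T}\gamma_t\chi(x_t)-\int q_\theta\chi\,d\mu\Big\|_*\le\frac{82\beta G}{\sqrt T}. \tag{7}$$

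The choice $\chi(x)=k(x,\cdot)\in\mathcal H$ proves the bound on $h-h_\theta$.

*Estimating the profile.* Inequality (7) with $\chi=\psi$ provides the estimate of $W(\theta)$.

For $N(\theta)$, average $T$ copies of $\frac\lambda2\gamma_i\gamma_j\phi_\omega(x_i)\phi_\omega(x_j)$, with $i,j$ independent and uniform. Given the run, this average has mean $\frac\lambda2\|h\|_{\mathcal H}^2$ and standard deviation at most $\lambda S_T/\sqrt T$. Also, by Cauchy–Schwarz,

$$\mathbb E\big|\|h\|_{\mathcal H}^2-\|h_\theta\|_{\mathcal H}^2\big|\le(2G+B)\|h-h_\theta\|_* .$$

For $A(\theta)$, average $\mathrm{ML}\big(\ell_x([\cdot]_B),\,\gamma_i\phi_\omega(x_i)\phi_\omega(x)\big)$ over $T$ fresh points $x\sim\mu$, with $i$ uniform. The function $\ell_x([\cdot]_B)$ is bounded by $C$ and is $C$-Lipschitz. By Lemma 1, given the run, the terms are i.i.d. with second moment at most $C(1+S_T)$. Their mean is within $\sqrt{S_T/T}+C\|h-h_\theta\|_{\mathcal H}$ of $A(\theta)$.

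Since $\mathbb ES_T\le4G^2$, all three estimates have expected error at most $C/\sqrt T$. ∎

### 7.4 Proof of Theorem 1

Call steps 1 and 2 *successful* if $\psi$ is good and $\sup_\Theta|\tilde F-F|\le\eta$. By Lemma 2 and by Lemma 4 below, this has probability at least $1-2\eta^2$.

*The search finds a good parameter.* Assume success, and take $\theta^*$ from Lemma 2(iii). Choose $(u_i,s_i)\in\mathcal N$ within $\eta$ of $(A_i(\theta^*),s_i^*)$. Since $F$ and $\Delta$ are Lipschitz, there is a constant $C_1=\Lambda^{O(1)}$ such that

$$|\tilde W(v^*,s)|\le C_1\eta,\qquad|\tilde A_i(v^*,s)-u_i|\le C_1\eta,\qquad\tilde N(v^*,s)+\Delta(u)\le J^*+C_1\eta .$$

Set $\tau=C_1\eta$, which is at most one by the choice of $\eta$. Because $-2M\le J^*\le2ML$, step 4 finds a feasible system with $y\le J^*+\tau+\eta$.

From now on let $(u,s)$ denote the data of the selected system. Let $v$ be a solution within $\eta$ of $\hat v$, and put $\theta=(v,s)$. By (5),

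$$|W(\theta)|\le C\eta,\qquad|A(\theta)-u|\le C\eta,\qquad N(\theta)+\Delta(u)\le J^*+C\eta .$$

Since $s_i\in\partial\delta(u_i)$, Lemma 2(ii) gives

$$J(h_\theta)\le J^*+C\eta,\qquad\mathcal G(h_\theta)\le C\eta. \tag{8}$$

*Passing to the output.* Let $d=\|h-h_\theta\|_{\mathcal H}$. Given steps 1–4, Lemma 2(i) and Lemma 3 show that $\mathbb Ed^2\le C\eta^2$. As $\|h_\theta\|_{\mathcal H}\le B$,

$$J(h)\le J(h_\theta)+C(d+d^2),\qquad\mathcal G(h)\le\mathcal G(h_\theta)+Cd. \tag{9}$$

The first inequality follows from the smoothness of $R$ and the Lipschitz continuity of $\delta$. For $d\le1$, the second follows by using the same pairs $(u,s)$ in the two infima. For $d>1$, it follows from $\mathcal G(h)\le C(1+\|h\|_{\mathcal H})$, which is obtained by taking $u=R(h)$.

Thus, on success, the conditional expectations of $J(h)-J^*$ and $\mathcal G(h)^2$ are at most $C\eta$ and $C\eta^2$. Without success, Lemma 3 still gives $\mathbb E\|h\|_{\mathcal H}^2\le4G^2$, so both conditional expectations are at most $C$. Failure therefore contributes at most $C\eta^2$. The bound on $f-h$ is in Lemma 3. Taking $\eta=\varepsilon/C$ proves the three error bounds.

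If $\delta'$ is $M$-Lipschitz, then $\|\nabla J(h_\theta)\|_{\mathcal H}\le C\mathcal G(h_\theta)$. Moreover $\nabla J$ is $C$-Lipschitz on the ball of radius $B+1$, and $\|\nabla J(h)\|_{\mathcal H}\le C(1+\|h\|_{\mathcal H})$ everywhere. So (8), (9) and the failure bound also hold with $\|\nabla J\|_{\mathcal H}$ in place of $\mathcal G$.

*Cost.* Step 1 costs $O(m^3)$. Lemmas 4 and 3 cover steps 2 and 5. It remains to bound the search, which draws no training points and tries $O(\log(C/\eta))$ values of $y$.

In case (a), the graph of $\partial\delta$ over the relevant interval lies in a rectangle with sides at most $C$, so we can take $|\mathcal N|\le C\eta^{-2}$. The function $\tilde F$ is constant on each of $(C/\eta)^{r+2}$ boxes, and its error bound holds on their closures. Inspecting the closed boxes one by one costs $(C/\eta)^{O(r)}$.

Under Assumption 4, this graph is a monotone curve or the graph of an $M$-Lipschitz function. Its length is at most $C$, so we can take $|\mathcal N|\le C/\eta$. There are then at most $C\eta^{-2}$ systems for each $y$. Each consists of seven polynomial inequalities in $r$ variables. We use two published results.

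- Feasibility over $\mathbb R^n$ of $j$ polynomial inequalities of degree at most $D\ge2$ can be decided in $(jD)^{O(n)}$ operations (Renegar 1992, Theorem 1.1).
- For a quadratic map $\mathcal Q:\mathbb R^n\to\mathbb R^j$ and a polynomial $p$ of degree at most $D$, emptiness of $\{p\circ\mathcal Q=0\}$ can be decided in $(Dn)^{O(j)}$ operations (Grigoriev and Pasechnik 2005, Theorem 1.2 and Corollary 1.6).

In case (b), the first result decides (5) in $(C\log(1/\eta))^{O(r)}$ operations. In case (c), all the inequalities are quadratic in $v$. Turn each into an equation by adding the square of a new variable, and let $p$ be the sum of squares. The second result then decides (5) in $r^{O(1)}\le C$ operations. Both bounds remain valid when one more ball constraint is added.

Finally, these decisions suffice to locate $\hat v$. Let $\mathbf e_j$ be the coordinate vectors. If $|w|\le1$, then $\pm w_j\ge|w|/\sqrt r$ for some $j$ and some sign. For that choice,

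$$|w\mp\mathbf e_j/\sqrt r|^2\le|w|^2-2|w|/r+1/r\le1-1/r,$$

by convexity in $|w|$. Hence every ball is covered by $2r$ explicit balls whose radius is smaller by the factor $\sqrt{1-1/r}$. Start from the ball $|v|\le\rho$, and repeatedly pass to a covering ball that meets the solution set. After $O(r^2\log(\rho/\eta))$ decisions the radius is at most $\eta$. Let $\hat v$ be the projection of its center onto $[-\rho,\rho]^r$. Since $r=O(\beta)$, the stated costs follow. ∎

### 7.5 Lemma 4

This subsection supplies step 2 of Algorithm 2.

**Lemma 4** *Let $\psi$ be good. Within the resources of Theorem 1, with $\eta$ in place of $\varepsilon$, one can compute $\tilde F$ such that $\sup_\Theta|\tilde F-F|\le\eta$ with probability at least $1-\eta^2$. In case (a), $\tilde F$ is constant on each of $(C/\eta)^{r+2}$ boxes. In cases (b) and (c), it is a polynomial of degree at most $C\log(1/\eta)$ in each variable. In case (c), moreover, $\tilde N$ and $\tilde A$ are quadratic in $v$, and $\tilde W$ is affine in $v$.*

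**Proof** *Values at nodes.* Suppose we need $F$ to accuracy $\eta'\le\eta$ at $n_0$ nodes. At each node, compute the estimate of Lemma 3 with $T=\lceil C/\eta'^2\rceil$. Repeat this independently $O(\log(n_0r/\eta))$ times and take coordinatewise medians. By the inequalities of Markov and Hoeffding and a union bound, all values are accurate with probability at least $1-\eta^2$. The union bound needs no independence between nodes, so the $j$th repetition may use the same training points at every node.

*Case (a).* By Lemma 2(i), $\Theta$ splits into $(C/\eta)^{r+2}$ boxes on each of which $F$ varies by at most $\eta/2$. Estimate $F$ at their centers with $\eta'=\eta/2$. Since $\log n_0\le C\log(1/\eta)$, this draws at most $C\eta^{-2}\log(1/\eta)$ training points.

*Analyticity.* Under Assumption 4, we show that $F$ is holomorphic and bounded by $C$ within complex distance $\zeta=1/C$ of $\Theta$. Fix $\theta_0\in\Theta$, and let $\theta$ be complex with $|\theta-\theta_0|<\zeta\le\sigma/4$. Then $|s|\le2M$. Consider the ball

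$$\mathcal B=\{q\in L^2(\mu;\mathbb C):\|q-q_{\theta_0}\|_{L^2}\le\sigma/4\}.$$

For $q\in\mathcal B$, the argument $v\cdot\psi(x)+\mathcal Eq(x)$ in (3) is within $\zeta+\sigma/2<\sigma$ of the real number $f_{\theta_0}(x)$. It thus lies in the strip, where $g_s(x,\cdot)$ is holomorphic and $\beta$-Lipschitz. So the right side of (3) is a contraction on $\mathcal B$ with factor $1/4$.

This map moves the center of $\mathcal B$ by at most $(\beta+\lambda^{-1}L(1+B))\zeta$. Choose $\zeta=1/C$ so that this is at most $3\sigma/16$. The map then sends $\mathcal B$ into itself. Its iterates from $q_{\theta_0}$ are holomorphic in $\theta$ and converge uniformly, so the fixed point is holomorphic in $\theta$. For real $\theta$ it is the unique real solution of (3). The extensions from different $\theta_0$ therefore agree on overlaps.

The component $W$ is affine in $(v,q_\theta)$. The component $N$ extends as $\frac\lambda2\iint k(x,x')q_\theta(x)q_\theta(x')\,d\mu\,d\mu$. The component $A$ extends because $|h_\theta(x)-h_{\theta_0}(x)|\le\sigma/4$. All three extensions are bounded by $C$.

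*Case (b).* We use two facts about interpolation of degree $D$ at the Chebyshev points of an interval (Trefethen 2013, Theorems 8.2 and 15.2).

- If a function is holomorphic and bounded by $K$ inside the Bernstein ellipse with parameter $\varrho>1$, the uniform error is at most $4K\varrho^{-D}/(\varrho-1)$.
- The interpolation operator has uniform norm at most $\varkappa=1+\ln(D+1)$.

The analyticity just proved allows $\varrho=1+1/C$ in each coordinate. Let $\mathcal I_j$ interpolate in coordinate $j$. The identity

$$F-\mathcal I_1\cdots\mathcal I_{r+2}F=\sum_j\mathcal I_1\cdots\mathcal I_{j-1}(F-\mathcal I_jF)$$

bounds the tensor interpolation error by $C\varkappa^{r+2}e^{-D/C}$. Since $\ln\varkappa\le\sqrt D$, this is at most $\eta/2$ for some $D\le C\log(1/\eta)$. Estimate $F$ at the $(D+1)^{r+2}$ nodes with $\eta'=\eta/(2\varkappa^{r+2})$ and interpolate. The total error is at most $\eta$, and the cost is $\eta^{-2}(C\log(1/\eta))^{O(r)}$.

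*Case (c).* For the squared loss, $g_s(x,\cdot)$ is affine. For fixed $s$, the solution $q_\theta$ is therefore affine in $v$. It follows that $W$ is affine in $v$, and that $N$ and $A$ are quadratic in $v$.

A quadratic function is determined by its values at the $O(r^2)$ points $0$, $\pm\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ with $i<j$. An affine function is determined by its values at $0$ and the $\mathbf e_i$. On $[-\rho,\rho]^r$, these formulas amplify errors by at most $O(r^2\rho^2)\le C$. Use them in $v$, and use Chebyshev interpolation only in $s_1$ and $s_2$. There are $O(r^2D^2)$ nodes, and accuracy $\eta'=\eta/(C\varkappa^2)$ suffices. The cost is $C\eta^{-2}\log^{O(1)}(1/\eta)$. ∎

### 7.6 Proof of Theorem 2

Let $\hat R$ and $\hat J$ be defined as $R$ and $J$, with $\mu$ replaced by the empirical measure of $x_1,\dots,x_T$. The gradient $\nabla\hat J$ is $H$-Lipschitz. The algorithm makes $2T^2$ calls to $\mathrm{ML}$, each of which keeps only running sums. This gives the cost and memory bounds.

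*Descent on the sample.* Put $S_t=\frac1T\sum_i(\gamma_i^t)^2$. Given the past, $Z_i$ has mean $h_t(x_i)$ and variance at most $S_t$. Now $|g_s|\le\beta$, so Lemma 1 gives $\|\hat g_i\|_*\le\beta+\frac14(\mathbb ES_t)^{1/2}$. The update is a convex combination, and induction gives $\|\gamma_i^t\|_*\le2\beta$.

The update can be written as

$$h_{t+1}=h_t-\xi_t/H,\qquad\xi_t=\lambda h_t-\frac\lambda T\sum_i\hat g_i\,k(x_i,\cdot).$$

Within each of the two batches of calls, the estimates are conditionally independent. Adding the variance and the squared bias from Lemma 1 gives

$$\mathbb E|\hat u-\hat R(h_t)|^2\le\frac{2\,\mathbb ES_t}T,\qquad\mathbb E\Big\|\frac1T\sum_i\big(\hat g_i-g_s(x_i,h_t(x_i))\big)k(x_i,\cdot)\Big\|_{\mathcal H}^2\le\frac{2\,\mathbb ES_t}T .$$

By (2) and the Lipschitz continuity of $\delta'$, it follows that $\mathbb E\|\xi_t-\nabla\hat J(h_t)\|_{\mathcal H}^2\le C/T$. Smoothness gives

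$$\hat J(h_{t+1})\le\hat J(h_t)-\frac1{2H}\|\nabla\hat J(h_t)\|_{\mathcal H}^2+\frac1{2H}\|\xi_t-\nabla\hat J(h_t)\|_{\mathcal H}^2 .$$

Summing over $t$ and using $\hat J(0)-\inf\hat J\le4ML$, we get

$$\frac1T\sum_t\mathbb E\|\nabla\hat J(h_t)\|_{\mathcal H}^2\le C/T. \tag{10}$$

*Transfer to $J$.* This step follows Foster et al. (2018). Let

$$X=\sup_{\|h\|_{\mathcal H}\le2\beta}\|\nabla J(h)-\nabla\hat J(h)\|_{\mathcal H}.$$

Then $X$ is at most $C$ times the sum, over $i=1,2$, of the uniform deviations of the empirical measure from $\mu$ on the classes

$$x\mapsto\ell_{x,i}(h(x)),\qquad x\mapsto\ell_{x,i}'(h(x))\,w(x),\qquad\|h\|_{\mathcal H}\le2\beta,\quad\|w\|_{\mathcal H}\le1 .$$

The unit ball of $\mathcal H$ has Rademacher complexity at most $T^{-1/2}$. Write each product as $pq=\frac14((p+q)^2-(p-q)^2)$, and note that both factors are bounded. The contraction inequality then bounds the Rademacher complexity of each class by $C/\sqrt T$. By symmetrization, each uniform deviation has mean at most $C/\sqrt T$. By the Efron–Stein inequality, its variance is at most $C/T$. Hence $\mathbb EX^2\le C/T$.

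Both $\nabla J(h)$ and $\nabla\hat J(h)$ lie within $\lambda\beta$ of $\lambda h$. If $\|h\|_{\mathcal H}>2\beta$, then $\|\nabla\hat J(h)\|_{\mathcal H}\ge\lambda\beta$, and so $\|\nabla J(h)\|_{\mathcal H}\le3\|\nabla\hat J(h)\|_{\mathcal H}$. Thus $\|\nabla J(h)\|_{\mathcal H}\le3\|\nabla\hat J(h)\|_{\mathcal H}+X$ for every $h$. Together with (10), this proves the theorem. ∎

### 7.7 Proof of Theorem 3

For $\pi_+=2/3$ we have $a=5/3$, $a_-=1$ and $a_+=2$.

(i) Let every unlabeled point be $0$. Let the similar points take the values $\pm1$, with mean $c\in[2/5,1/2]$. For $h(x)=wx$,

$$4R_1=\tfrac53(w^2-2cw)+\tfrac23\ge\tfrac14,\qquad4R_2=\tfrac13-\tfrac53(w^2+2cw).$$

Therefore

$$J(w)=\tfrac12w^2+\max\big\{\tfrac14-\tfrac53cw,\ \tfrac1{12}+\tfrac56w^2\big\}.$$

This function is convex, and its two branches meet at $w_c=\sqrt{c^2+1/5}-c\in[1/6,1/5]$. The left derivative there is $w_c-\frac53c\le-\frac25$, and the right derivative is $\frac83w_c\ge\frac25$. Hence

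$$J(w)-J^*\ge\tfrac25|w-w_c|.$$

Next suppose that $\mathcal G(w)<\epsilon\le1/16$, witnessed by $(u,s)$. Then $u_1>0$, so $s_1=1$. The function $\mathcal L=\frac12w^2+R_1+s_2R_2$ is a convex combination of the two branches of $J$. It is therefore $1$-strongly convex and at most $J$. Also $|\mathcal L'(w)|\le\epsilon$, and $\mathcal L(w)\ge J(w)-2\epsilon$ because $s_2u_2=|u_2|$. It follows that $J(w)-J^*\le2\epsilon+\epsilon^2/2\le3\epsilon$.

For small $\varepsilon$, Markov's inequality now shows that either guarantee implies $|w-w_c|\le15\varepsilon$ with probability at least $3/4$. Take two similar sets of equal size whose means satisfy $121\varepsilon\le c'-c\le122\varepsilon$. Since $|dw_c/dc|\ge1/4$, we have $|w_c-w_{c'}|>30\varepsilon$. The algorithm thus distinguishes the two sets with error probability at most $1/4$. This forces a Kullback–Leibler divergence of $\Omega(1)$ between its two transcripts. By the chain rule, that divergence is at most $O(\varepsilon^2)$ times the expected number of draws, which proves (i).

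(ii) Work in $\mathbb R^{n+1}$, with coordinates $0,\dots,n$, on the vectors with entries in $\{0,\pm1\}$ and at most three nonzero entries. Let $\phi_\omega(x)=\omega\cdot x/3$, where $\omega$ is a uniform sign vector. Assumption 1 holds with $k(x,x')=x\cdot x'/9$, and $h(x)=w\cdot x$ has $\|h\|_{\mathcal H}^2=9|w|^2$.

For each edge $ij$, take four copies of $\mathbf e_0$ and the four points $\pm\mathbf e_0\pm\mathbf e_i\pm\mathbf e_j$ whose signs have product $+1$. Use the resulting multiset for both training sets. Both partial risks are then non-negative. The average of $\sin(w\cdot x)$ over the last four points is $-\sin w_0\sin w_i\sin w_j$. With $z_i=\sin w_i$, we obtain

$$J(w)=\tfrac92\lambda|w|^2+1-\tfrac13\,z_0\,\mathrm{cut}(z),\qquad\mathrm{cut}(z)=\operatorname*{avg}_{\text{edges }ij}\frac{1-z_iz_j}2\ge0 .$$

Let $\mathrm{OPT}$ be the maximum fraction of edges in a cut. Encoding a maximum cut by $w\in\{\pm\pi/2\}^{n+1}$ with $w_0=\pi/2$ shows that $J^*\le\varepsilon+1-\mathrm{OPT}/3$. On the other hand, $J(w)\ge1-\mathrm{cut}(z)/3$ for every $w$. Hence $\mathbb E[J(h)]-J^*\le\varepsilon$ implies $\mathbb E\,\mathrm{cut}(z)\ge\mathrm{OPT}-6\varepsilon$. Assigning the vertices independent signs with means $z_i$ produces a cut whose expected fraction is $\mathrm{cut}(z)$. ∎

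## 8 Conclusion

For fixed regularization and the standard analytic losses, the corrected kernel SU objective can be minimized globally in $\tilde O(\varepsilon^{-2})$ operations. Up to logarithms, this is the number of draws already needed to find a stationary point. The proofs use only Assumptions 1–4 and the form (1), so they also apply to corrected positive-unlabeled and unlabeled-unlabeled objectives of that form. The results are theoretical: we have not optimized the constants or tested the algorithms. It remains open whether nearly linear cost is possible for losses that only have a Lipschitz derivative.
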